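# Learned Reward-Shaping Control Variates That Never Lose to Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) uses control variates to reduce the variance of importance sampling, but a control variate fitted to the logged data can increase the error. Majumdar, Doshi-Velez and Parbhoo (2026) prove that reward-shaping control variates are never worse than per-decision importance sampling (PDIS) when an oracle supplies their population moments. We remove the oracle. Assume that the policy value lies in $[0,1]$ and that PDIS has finite variance. We construct an estimator whose mean squared error is at most that of PDIS in every environment, at every sample size $N$, and for every method of learning the potential. With a suitable learner, it also reaches the optimal shaped variance as $N\to\infty$, provided the importance-weighted return leaves $[0,1]$ with positive probability. We show that this proviso is necessary. We also determine the price of never losing on a family of sparse-reward MDPs: it has exact order $\log\log N/N$ in per-trajectory variance. The estimator has a small bias, and no exactly unbiased estimator has both guarantees.

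## 1. Introduction

OPE estimates the value of an evaluation policy from trajectories logged under a behavior policy. PDIS is the usual reference point, since it is unbiased and needs no model. A practitioner who replaces it with a learned estimator would like to know that the replacement cannot be worse.

Majumdar et al. (2026) give such a guarantee at the population level. They add shaping features $C$ to the PDIS score $Y$. Their Theorem 4.4 and Corollary 4.5 show that the best coefficients give variance

$$\operatorname{Var}(Y)-\Sigma_{CY}^\top\Sigma_{CC}^{-1}\Sigma_{CY}\le \operatorname{Var}(Y).$$

This requires the true means and covariances. With estimated moments, their Corollary D.6 promises an improvement only if the gain exceeds a penalty that grows with a condition number and exponentially with the horizon. They point out that the never-worse property is only asymptotic.

The obstacle is most visible under sparse rewards. Consider their maze, where the behavior policy succeeds 1% of the time and the evaluation policy 10%. A coefficient is fitted to a handful of successes, and its sign may be wrong. A rare trajectory with a very large weight, absent from the log, can also reverse the observed covariance.

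The same example suggests a remedy. The value is a probability, yet a successful trajectory has average weight ten, so its score is known to be too large. We show that shrinking such scores by rank gives a guaranteed reduction in error. This reduction pays for learning a control variate, including the damage done by trajectories that were never observed.

**Contributions.**

1. We give a fully data-driven shaped estimator whose mean squared error never exceeds that of PDIS (Theorem 4.4). No bound on weights or rewards, minimum sample size, or condition number is needed.
2. We prove a finite-sample oracle inequality for it, and show that it reaches the best variance over all bounded potentials (Theorem 4.5 and Corollary 4.7).
3. We characterize the environments in which a never-worse estimator can improve on PDIS (Theorem 5.1).
4. We find the exact order of the price of this guarantee on a sparse-reward family, and the exact slack needed to keep unbiasedness (Theorems 5.2 and 5.3).

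## 2. Related Work

**Shaping and Doubly Robust Estimators.** Potential-based shaping is due to Ng et al. (1999). Parbhoo et al. (2020) and Majumdar et al. (2026) use it for OPE. Doubly robust (DR) and more robust doubly robust (MRDR) estimators use state–action control variates (Jiang & Li, 2016; Farajtabar et al., 2018).

The closest guarantee to ours is the *intrinsic efficiency* of Kallus & Uehara (2019), under which the first-order asymptotic error is no larger than that of importance sampling or DR. Mou et al. (2022) prove finite-sample oracle inequalities for one-step problems, with an additive estimation error. Jeunen & Gupta (2026) compare an optimal baseline with self-normalization up to an $O(N^{-2})$ term. None of these results excludes a loss at a given sample size.

**The Cost of Estimated Coefficients.** Variance inflation from a fitted coefficient is classical (Lavenberg & Welch, 1981). Mani et al. (2026) compute it exactly under cross-fitting and show that weak control variates lose to the sample mean. We show when this obstruction applies to every estimator and when it can be removed.

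**Shrinkage.** Importance sampling estimates can leave the parameter range (Robins et al., 2007), so projection alone dominates PDIS. Projection does not change the limiting variance at interior values, however. Other work shrinks weights, smooths their largest order statistics, or proves inadmissibility by shrinkage (Su et al., 2020; Vehtari et al., 2024; Karwa & Airoldi, 2023). We know of no earlier estimator that combines exact domination of PDIS with the optimal limiting variance.

**Borrowed Techniques.** Cyclic sample splitting is due to Avramidis & Wilson (1993). Soft thresholding to protect a reference point goes back at least to Bickel (1983). Our truncation adapts the martingale decomposition of Gundy (1968). Two of our lower bounds use the differential-inequality method of Hodges & Lehmann (1951).

## 3. Preliminaries and Notation

**Environments.** Fix a horizon $T$, a discount $\gamma\in(0,1]$, and standard Borel state and action spaces. An environment specifies the law of the initial state and of each reward and next state. These laws may depend on the history, so MDPs are a special case. The target is $V=\mathbb E_{\pi_e}\sum_{t<T}\gamma^tr_t$, with each reward integrable under $\pi_e$.

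**Assumption 1 (Logging).** The policies $\pi_b,\pi_e$ are known, and $\pi_e(\cdot|s)\ll\pi_b(\cdot|s)$. The trajectories $\tau_1,\dots,\tau_N$ are drawn independently under $\pi_b$.

**Per-Decision Importance Sampling.** Let $\rho_t=\pi_e(a_t|s_t)/\pi_b(a_t|s_t)$, $W_t=\rho_0\cdots\rho_t$ and $W_{-1}=1$. The *score* $Y=\sum_{t<T}\gamma^tW_tr_t$ has mean $V$. Write $\sigma^2=\operatorname{Var}(Y)$. PDIS is the average $\bar Y$, and its mean squared error (MSE) is $\sigma^2/N$.

**Assumption 2 (Known Range).** $V\in[0,1]$ and $\sigma^2<\infty$.

Let $\mathcal M$ be the class of all such environments. Any other known bounded range reduces to this one by an affine change of $Y$.

**Definition 3.1 (Safety).** An estimator is *safe* on a class of environments if $N\,\mathrm{MSE}\le\sigma^2$ at every member of the class.

**Overshoot.** Put $X^+=(Y-1)_+$, $X^-=(-Y)_+$ and $X=X^++X^-$. The environment *overshoots* if $\mathbb P(X>0)>0$. This holds whenever $V>\mathbb P(Y\ne0)$. In particular, it holds for an undiscounted success reward if $\pi_e$ succeeds more often than $\pi_b$.

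Throughout, $\Pi_J$ is projection onto an interval $J$, the letter $C$ without a superscript is an absolute constant, and

$$n=\lfloor N/5\rfloor,\qquad \ell=1+\log N,\qquad \mu^2=1+\mathbb E\max_{i\le N}Y_i^2 .$$

For $N\ge5$ we have $N/9\le n\le N/5$.

## 4. Safe Reward-Shaping Control Variates

**Shaping variates with known mean.** Let $\mathbb E_t$ average over $a_t\sim\pi_b(\cdot|s_t)$ with the preceding history fixed. This operation does not involve the environment. For bounded potentials $\Phi_t(s_t)$ or $\Phi_t(s_t,a_t)$, define

$$Z^\Phi=\sum_{t<T}d_t,\qquad d_t=\gamma^tW_{t-1}\big(\rho_t\Phi_t-\mathbb E_t[\rho_t\Phi_t]\big).$$

Then $\mathbb EZ^\Phi=0$ in every environment. For a state potential, $d_t=\gamma^t(W_t-W_{t-1})\Phi_t(s_t)$.

The features of Majumdar et al. are $C^\Phi_{-1}=\Phi(s_0)$ and $C^\Phi_t=\gamma^tW_t(\gamma\Phi(s_{t+1})-\Phi(s_t))$, with $\Phi(s_T)=0$. They sum to $-Z^\Phi$. A general combination $\lambda^\top C^\Phi$ has mean $\sum_{t<T}\gamma^t(\lambda_{t-1}-\lambda_t)\mathbb E_{\pi_e}\Phi(s_t)$, which is itself an unknown policy value.

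Oracle centering can therefore give a variance that cannot be reached from data. For example, take $T=1$, $\pi_e=\pi_b$ and a Bernoulli reward $\Phi(s_0)$. The oracle variance is zero, although the data are just coin flips. Our benchmark is the best $Z^\Phi$. When the feature means are supplied, we also recover the benchmark of Majumdar et al. (Corollary 4.7).

**Learners.** A *learner at level* $b>0$ is any measurable rule that maps $n$ trajectories to a function $Z(\tau)$ with $\mathbb EZ=0$ and $|Z|\le b$. The level is deterministic and may depend on $N$. Lemma 4.6 turns any method of fitting potentials into a learner. Its risk is

$$\mathcal R_N=\mathbb E\Big[\min_{0\le\theta\le1}\operatorname{Var}(Y-\theta Z\mid\text{training data})\Big].$$

### 4.1. A Safe Shaped Estimator for OPE

**Algorithm 1 (Cross-fitted correction).** Set $\varepsilon=10^{-5}/\ell$. If $N<5$, return $U=0$. Otherwise form five folds of at least $n$ trajectories each, indexed modulo 5. For each fold $k$, do the following.

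1. *Fit.* On $n$ trajectories of fold $k+1$, learn $Z$. Record their mean score $\bar y$ and their largest overshoot $\nu$. Let $J$ be the smallest interval containing $[0,1]$ and their scores, and let $m$ be its length.
2. *Regularize.* If $\nu=0$, set $\lambda=0$ and go to step 4. Otherwise set
$$L=1+\log\frac{m+b}{\varepsilon\nu},\qquad \alpha=\frac{b^2}{n}\Big(1024L+\frac1\varepsilon\Big).$$
3. *Calibrate.* Let $\tilde Y=\Pi_J(Y)-\bar y$. On $n$ trajectories of fold $k+2$, compute the averages $\hat c,\hat\chi,\hat v$ of $\tilde YZ$, $(\tilde YZ)^2$ and $Z^2$. Set
$$\Delta=\sqrt{\frac{8\hat\chi L}{n}}+\frac{24mbL}{n},\qquad \lambda=\Pi_{[0,1]}\Big(\frac{\hat c-\Delta}{\hat v+\alpha}\Big).$$
4. *Evaluate.* Put $\zeta_i=\lambda Z(\tau_i)$ for every $i$ in fold $k$.

Return $U=N^{-1}\sum_i\zeta_i$.

**Definition 4.1 (Safe shaped PDIS).** For each sign, order all $N$ overshoots as $X^\pm_{(1)}\ge\dots\ge X^\pm_{(N)}$. Define

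$$\eta(j)=\frac1{108}\Big(\frac1{\ell^2j}+\frac1{\ell j^2}\Big),\qquad D=\frac1N\sum_{j=1}^N\eta(j)\big(X^+_{(j)}-X^-_{(j)}\big),\qquad \widehat V=\bar Y-U-D.$$

The first term of $\eta$ pays for sampling error in $\lambda$. The second pays for scores beyond the range seen in the fit set.

### 4.2. Theoretical Guarantees

We measure both the gain from $D$ and the cost of $U$ by the quantities

$$\Gamma_j=\sum_\pm\int_0^\infty\frac{y\,u_\pm(y)}{(1+u_\pm(y))^j}\,dy\quad(j=1,2),\qquad u_\pm(y)=N\,\mathbb P(X^\pm>y).$$

Let $\mathbb E'$ denote expectation conditional on one fit set. For a fresh trajectory, put

$$v=\mathbb E'Z^2,\qquad c=\mathbb E'[YZ],\qquad h=\mathbb E'|Y-\Pi_JY|.$$

The next two lemmas are proved in Appendix A.

**Lemma 4.2 (Gain from shrinkage).** *For every $N\geq1$,*

$$N^2\big\{2\mathbb E[(\bar Y-V)D]-3\mathbb ED^2\big\}\ge\frac{\Gamma_1}{108\ell^2}+\frac{\Gamma_2}{54\ell}.\tag{1}$$

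*Moreover, $N|D|\le\max_iX_i/(36\ell)$ and $\Gamma_2\le\Gamma_1\le\min(\mu^2,N\sigma^2)$. For $N\ge5$,*

$$\mathbb E\nu^2\le4\Gamma_1,\qquad n\,\mathbb Eh^2\le880\,\Gamma_2/N.\tag{2}$$

**Lemma 4.3 (Cost of the coefficient).** *Let $\varepsilon\in(0,1]$. Run steps 2 and 3 with any closed interval $J\ni\bar y$ of length $m$ and any $\nu\in[0,m]$, both determined by the fit set. Then*

$$\mathbb E'\big[\tfrac32\lambda^2v-2\lambda c\big]\le\xi:=\frac{3\varepsilon^2\nu^2}{n}+\varepsilon nh^2.\tag{3}$$

*If $\nu>0$, then also*

$$\begin{aligned}\mathbb E'[\lambda^2v-2\lambda c]\le{}&\min_{0\le\theta\le1}(\theta^2v-2\theta c)+\alpha+2bh\\&+C\min\Big\{\frac{(m+b)^2L}{n},\ b\big((\mathbb E'\tilde Y^2)^{1/2}+b\big)\sqrt{\frac Ln}+\frac{mbL}n\Big\}.\end{aligned}\tag{4}$$

*If $h=0$, both bounds remain true when the term $1/\varepsilon$ is deleted from $\alpha$.*

**Theorem 4.4 (Never worse than PDIS).** *For every learner, every $N\ge1$ and every environment in $\mathcal M$,*

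$$\mathrm{MSE}(\widehat V)\le\frac{\sigma^2}{N}-\frac{\Gamma_1}{109N^2\ell^2}.$$

*Thus $\widehat V$ is safe, and it strictly improves on PDIS whenever the environment overshoots. Its absolute bias is at most $\mu/(36N\ell)$.*

*Proof.* For $N<5$, the MSE bound follows from (1). Let $N\ge5$. Each $\zeta_i$ has mean zero given all trajectories other than $\tau_i$. For $i\ne j$, the cyclic design prevents $\zeta_i$ from depending on $\tau_j$ while $\zeta_j$ also depends on $\tau_i$. Hence $\mathbb E[\zeta_i\zeta_j]=0$, and likewise $\mathbb E[\zeta_i(Y_j-V)]=0$. The five pairs $(\lambda,Z)$ have the same law, so

$$N\mathbb EU^2=\mathbb E[\lambda^2v],\qquad N\mathbb E[(\bar Y-V)U]=\mathbb E[\lambda c].\tag{5}$$

Expand $(\bar Y-V-U-D)^2$ and use $2UD\le\frac12U^2+2D^2$. By (1), (3) and (5),

$$N\,\mathrm{MSE}(\widehat V)\le\sigma^2+\mathbb E\xi-\frac1N\Big(\frac{\Gamma_1}{108\ell^2}+\frac{\Gamma_2}{54\ell}\Big).$$

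By (2), $\mathbb E\xi\le(108\varepsilon^2\Gamma_1+880\varepsilon\Gamma_2)/N$. Substituting $\varepsilon=10^{-5}/\ell$ proves the MSE bound. The bias is $-\mathbb ED$, which Lemma 4.2 bounds. $\square$

**Theorem 4.5 (Oracle inequality).** *Let $N\ge5$, $\beta\in(0,1]$ and $p_\beta=\mathbb P(X\ge\beta)$.*

*(a) In every environment of $\mathcal M$,*

$$N\,\mathrm{MSE}(\widehat V)\le\mathcal R_N+\frac CN\Big\{(\mu^2+b^2)\log\frac{(3+b)\ell}{\beta}+b^2\ell\Big\}+\sigma^2e^{-np_\beta}.$$

*(b) If the environment overshoots and $b\le N^{1/5}$, then $N\,\mathrm{MSE}(\widehat V)\le\mathcal R_N+o(1)$.*

*(c) Suppose a bound $|Y|\le K$ is known, with $K\ge1$. Take $J=[-K,K]$ and delete $1/\varepsilon$ from $\alpha$. On environments obeying this bound, the estimator is safe and*

$$N\,\mathrm{MSE}(\widehat V)\le\mathcal R_N+\frac{C(K+b)^2}{N}\log\frac{(3K+b)\ell}{\beta}+\sigma^2e^{-np_\beta}.$$

*Proof.* We first bound $\mathbb E[UD]$ more sharply. Let $D^{(i)}$ be $D$ with $X_i^\pm$ set to zero. It does not depend on $\tau_i$, so $\mathbb E[\zeta_iD^{(i)}]=0$. Put $N_y^\pm=\#\{j:X_j^\pm>y\}$. Writing each overshoot as an integral over levels gives

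$$N|D-D^{(i)}|\le\sum_\pm\int_0^{X_i^\pm}\eta(N_y^\pm)\,dy .$$

Since $j\eta(j)\le1/54$, these bounds sum to at most $\max_iX_i/27$. As $|\zeta_i|\le b$, we get $2N|\mathbb E[UD]|\le b\mu/N$. By (1), $\mathbb ED^2-2\mathbb E[(\bar Y-V)D]\le0$. With (5), this gives

$$N\,\mathrm{MSE}(\widehat V)\le\sigma^2+\mathbb E[\lambda^2v-2\lambda c]+b\mu/N.$$

Let $\Omega$ be the sum of the last three terms of (4). Apply (4) on $\{\nu\ge\beta\}$ and (3) on its complement:

$$N\,\mathrm{MSE}(\widehat V)\le\mathcal R_N+\mathbb E[\Omega;\nu\ge\beta]+\sigma^2\mathbb P(\nu<\beta)+\mathbb E\xi+b\mu/N.\tag{6}$$

Here $\mathbb P(\nu<\beta)\le e^{-np_\beta}$, and Lemma 4.2 gives $\mathbb E\xi\le C\varepsilon\min(\mu^2/N,\sigma^2)$.

For (a), $m\le1+2\nu$ gives $\mathbb Em^2\le C\mu^2$. It also gives $L\le C\log((3+b)\ell/\beta)$ on $\{\nu\ge\beta\}$. Finally, $2b\,\mathbb Eh\le b^2/n+n\mathbb Eh^2\le C(b^2+\mu^2)/N$. Insert these bounds in (6), using the first term of the minimum in (4).

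For (b), fix $\beta$ with $p_\beta>0$, so that $L=O(\log N)$ on $\{\nu\ge\beta\}$. We have $\mu=O(\sqrt N)$ and $\mathbb Eh=O(N^{-1/2})$. Since $\bar y\in J$, also $\mathbb E\tilde Y^2\le\mathbb E(Y-\bar y)^2\le2\sigma^2$. With the second term of the minimum, every remainder in (6) tends to zero.

For (c), $h=0$, so the proof of Theorem 4.4 still applies. Use (6) with $m=2K$ and $\mu^2\le1+K^2$. $\square$

The horizon and the weights enter these bounds only through the displayed features of $Y$ and $Z$.

### 4.3. Learning the Potential

**Lemma 4.6 (Truncation that preserves the mean).** *Given bounded potentials $\Phi$ and $b>0$, the two policies alone determine a variate $Z^{\Phi,b}$ such that, in every environment,*

$$\mathbb EZ^{\Phi,b}=0,\qquad|Z^{\Phi,b}|\le b,\qquad\mathbb E(Z^\Phi-Z^{\Phi,b})^2\le432\,\mathbb E\big(|Z^\Phi|-b/4\big)_+^2 .$$

*Proof.* Put $z=b/2$ and $S_t=\sum_{j<t}d_j$. Let $\kappa$ be the first $t$ with $|S_{t+1}|>z$, and let $g_t=\mathbb E_t[d_t1\{\kappa=t\}]$. Let $\kappa'$ be the first $t$ with $\sum_{j\le t}|g_j|>z$. Either time equals $T$ if there is no such $t$. Define

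$$Z^{\Phi,b}=\sum_{t<\kappa'}\big(d_t1\{t<\kappa\}+g_t\big)=S_{\kappa\wedge\kappa'}+\sum_{t<\kappa'}g_t.$$

Both terms on the right are at most $z$ in absolute value. The events $\{t<\kappa'\}$ and $\{t\le\kappa\}$ are determined before $a_t$ is drawn, and $\mathbb E_t[d_t1\{t<\kappa\}]=-g_t$. So the mean is zero.

Let $S^*=\max_t|S_t|$ and $G=\sum_t|g_t|$. Then

$$\mathbb EG\le\mathbb E[|d_\kappa|;\kappa<T]\le2\mathbb E[S^*;S^*>z].$$

On $\{S^*>z\}$ the error is at most $3S^*$. Elsewhere it is at most $G$ if $G\le z$, and at most $3z$ otherwise, so its square is at most $9zG$. The mean squared error is therefore at most

$$27\,\mathbb E[(S^*)^2;S^*>z]\le108\,\mathbb E(S^*-z/2)_+^2.$$

Doob's $L^2$ inequality for the submartingale $(|S_t|-z/2)_+$ finishes the proof. $\square$

Let $\sigma_*^2=\inf_\Phi\operatorname{Var}(Y-Z^\Phi)$. The infimum may be taken over all bounded state potentials or over all bounded state–action potentials.

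**Corollary 4.7 (Safety with the optimal variance).** *There is a learner, not depending on the environment, for which $\widehat V$ is safe on $\mathcal M$ at every $N$ and*

$$\limsup_{N\to\infty}N\,\mathrm{MSE}(\widehat V)\le\sigma_*^2$$

*in every overshooting environment with square-integrable weights. If bounded features $C^\Phi$ are supplied together with their means, the same holds with limit $\operatorname{Var}(Y)-\Sigma_{CY}^\top\Sigma_{CC}^{+}\Sigma_{CY}$, where $+$ denotes the pseudoinverse.*

*Proof.* Enumerate as $\Phi^1,\Phi^2,\dots$ the potentials that are rational-valued simple functions on a countable generating algebra. Such functions are dense in $L^2$ of every finite measure. Orthogonality of the increments gives $\mathbb E(Z^\Phi)^2\le\sum_t\mathbb E[W_t^2\Phi_t^2]$. Hence $\inf_j\operatorname{Var}(Y-Z^{\Phi^j})=\sigma_*^2$.

Take any $b\to\infty$ with $b\le N^{1/5}$. The learner minimizes the empirical mean of $Z^2-2YZ$ over $Z=Z^{\Phi^j,b}$ with $j\le\ell$. The expected largest sampling error among these candidates is at most $\ell(b^2+2b\|Y\|_2)/\sqrt n$, which tends to zero. By Lemma 4.6, $Z^{\Phi^j,b}\to Z^{\Phi^j}$ in $L^2$ for each $j$. Thus $\limsup\mathcal R_N\le\sigma_*^2$, and Theorems 4.4 and 4.5(b) apply.

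For the last claim, enumerate the rational combinations of the centered features instead. Replace a candidate by zero while its bound exceeds $b$. $\square$

### 4.4. Relation to DR and MRDR

For state–action potentials, $Y-Z^\Phi$ is the DR score with critic $\Phi$. In an MDP with bounded rewards, Corollary 4.7 therefore reaches the variance of DR with the true $Q$-function. This is the efficiency bound when the Markov property is not imposed (Jiang & Li, 2016; Kallus & Uehara, 2020).

The proofs of Theorems 4.4 and 4.5 use only that $Y$ is a fixed function of a trajectory with mean $V$ and finite variance. They therefore also apply when the reference is DR or MRDR with a critic fixed in advance.

## 5. Limits of Safe Shaping

The proofs for this section are in Appendix B.

**Overshoot is necessary.**

**Theorem 5.1 (Rigidity).** *Suppose the action set is finite and the two policies have the same support at each state. An estimator that is safe on $\mathcal M$ equals $\bar Y$ on every possible dataset whose scores all lie in $[0,1]$.*

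For such policies, Theorems 4.4 and 5.1 give a dichotomy: a safe estimator can improve on PDIS in an environment if and only if that environment overshoots. For $T>1$, the proof uses the history-dependent members of $\mathcal M$.

**The iterated logarithm is necessary.** Define a one-step MDP $M_q$, for $0<q\le1/2$, as follows.

- It starts in state $x$ with probability $q$, and otherwise in state $o$.
- At $x$, the actions $+,-$ have probabilities $(\frac12,\frac12)$ under $\pi_b$ and $(\frac34,\frac14)$ under $\pi_e$. At $o$, both policies take $+$.
- The reward is $1$ at $(x,+)$ and zero otherwise.

Then $Y=\frac32\,1\{(x,+)\}$. A state potential gives $Z=\pm\frac34$ at $(x,\pm)$ and $Z=0$ at $o$. Thus

$$\sigma^2=\tfrac98q(1-q/2),\qquad\operatorname{Var}(Y-Z)=\tfrac9{16}q(1-q)\le\sigma^2/2.\tag{7}$$

To obtain $M_q'$, take $\gamma=1$ and prefix an unrewarded decision. The policy $\pi_b$ enters $M_q$ with probability $1/3$ and otherwise moves to $o$, while $\pi_e$ always enters. Divide the reward and the potential by three. The pair $(Y,Z)$ then has the same law as in $M_{q/3}$.

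**Theorem 5.2 (The price of safety).** *As $N\to\infty$,*

$$\inf_{\widetilde V}\ \sup_{0<q\le1/2}\Big\{N\,\mathrm{MSE}_{M'_q}(\widetilde V)-\operatorname{Var}_{M'_q}(Y-Z)\Big\}\asymp\frac{\log\log N}{N}.$$

*The infimum is over estimators that are safe on the two-step MDPs with these policies, zero first reward, and a possibly random final reward in $[0,1]$.*

The estimator $\bar Y-\bar Z$ makes the expression in braces zero. The whole price therefore comes from safety, and it must be paid even when the potential is given.

**Some bias is necessary.**

**Theorem 5.3 (The price of unbiasedness).** *Let $\delta_N\geq0$.*

*(a) If $N\delta_N\to\infty$, there are unbiased estimators with $N\operatorname{Var}\le(1+\delta_N)\sigma^2$ on $\mathcal M$ for every $N$. They satisfy $\limsup N\operatorname{Var}\le\sigma_*^2$ whenever the weights are square-integrable.*

*(b) Suppose $\liminf N\delta_N<\infty$, and take the horizon and policies of $M_q$. Any estimators that are unbiased and satisfy $N\operatorname{Var}\le(1+\delta_N)\sigma^2$ on $\mathcal M$ have $\limsup N\operatorname{Var}>\sigma_*^2$ in some $M_q$.*

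Taking $\delta_N=0$ shows that unbiasedness, safety and the optimal limiting variance cannot hold together.

## 6. Conclusions and Future Work

The never-worse property of shaping control variates holds at every sample size without an oracle, once a small bias is allowed. Our results are theoretical, and the constants in Algorithm 1 are conservative.

Three questions remain open. The first is whether the $b^2\ell/N$ term in Theorem 4.5(a) is needed when no bound on $Y$ is known. The second is whether projected or self-normalized PDIS can be dominated in the same way. The third is whether a safe estimator can reach the smaller variance that marginalized methods obtain from the Markov property (Yin & Wang, 2020).

## A. Finite-Sample Analysis

### A.1. Proof of Lemma 4.2

**Size of $D$.** Let $\phi(k)=\sum_{j\le k}\eta(j)$. Since $\sum_{j\le N}1/j\le\ell$ and $\sum_j1/j^2\le2$, we have $\phi(N)\le1/(36\ell)$. The quantity $ND$ is the difference of two numbers in $[0,\phi(N)\max_iX_i]$, which gives the bound on $|D|$. Also,

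$$\mathbb E\max_iX_i^2\le\sum_\pm\int_0^\infty2y\min(1,u_\pm(y))\,dy\le4\Gamma_1 .$$

This proves $\mathbb E\nu^2\le4\Gamma_1$ and

$$3N^2\mathbb ED^2\le\Gamma_1/(108\ell^2).\tag{8}$$

**Covariance with PDIS.** The upper overshoots contribute $\int_0^\infty\phi(N_y^+)\,dy$ to $ND$. Let $N'_y$ be the count $N_y^+$ with trajectory 1 omitted. Then

$$\phi(N_y^+)=\phi(N'_y)+1\{X_1^+>y\}\,\eta(1+N'_y).$$

By symmetry and independence,

$$\mathbb E[(\bar Y-V)\phi(N_y^+)]=\mathbb E[Y-V;X^+>y]\ \mathbb E\eta(1+N'_y)\ge\frac{y\,u_+(y)}N\,\eta(1+u_+(y)).$$

The inequality uses $V\le1$ and Jensen's inequality, since $\eta$ is convex and decreasing on $[1,\infty)$. The lower overshoots are treated in the same way, using $V\ge0$. Integrating over $y$ gives

$$N^2\mathbb E[(\bar Y-V)D]\ge\tfrac1{108}\big(\Gamma_1/\ell^2+\Gamma_2/\ell\big).$$

Together with (8), this proves (1).

**Size of $\Gamma_1$.** We have $u_\pm/(1+u_\pm)\le1-e^{-u_\pm}\le\mathbb P(X^\pm_{(1)}>y)$. Hence $\Gamma_1\le\mathbb E\max_iX_i^2$. Since $X\le|Y|$ and $X\le|Y-V|$, this is at most $\min(\mu^2,N\sigma^2)$. Clearly $\Gamma_2\le\Gamma_1$.

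**The unobserved tail.** Write $h=h_++h_-$, where $h_\pm$ is the integral of $u_\pm/N$ above the largest $X^\pm$ in the fit set. Fix a sign and drop it from the notation. Then

$$\mathbb Eh_\pm^2=\frac2{N^2}\iint_{0<y'<y}u(y')\Big(1-\frac{u(y')}N\Big)^nu(y)\,dy'\,dy.$$

We have $n\ge N/9$, $u(y')\ge u(y)$, and

$$\sup_{u\ge0}(1+u)^3e^{-u/9}=27^3e^{-26/9}<1100.$$

The integrand is therefore at most $1100\,u(y)/(1+u(y))^2$. Using $h^2\le2h_+^2+2h_-^2$, we obtain $\mathbb Eh^2\le4400\,\Gamma_2/N^2$. Since $n\le N/5$, (2) follows. $\square$

### A.2. Proof of Lemma 4.3

We use two published inequalities for the mean $\bar B$ of $n$ independent copies of a variable $B$.

- *Empirical Bernstein* (Audibert et al., 2009, Theorem 1). Suppose $B$ lies in an interval of length $R$, and let $\hat s^2=n^{-1}\sum_i(B_i-\bar B)^2$. For $z>0$, with probability at least $1-3e^{-z}$, we have $|\bar B-\mathbb EB|\le\sqrt{2\hat s^2z/n}+3Rz/n$.
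- *Lower tail* (Maurer, 2003). If $B\ge0$ and $z>0$, then $\mathbb P(\bar B\le\mathbb EB-z)\le\exp(-nz^2/(2\mathbb EB^2))$.

Condition on the fit set. The case $\nu=0$ is trivial, so assume $\nu>0$. Then $L\ge1$ and $|\tilde Y|\le m$. Put

$$A=v+\alpha,\qquad\hat A=\hat v+\alpha,\qquad\tilde c=\mathbb E'[\tilde YZ],\qquad w=nA/b^2\ge1024L.$$

Because $\mathbb E'Z=0$, we have $|c-\tilde c|\le bh$. The variable $\tilde YZ-\tilde c$ is bounded by $2mb$ and has variance at most $m^2A$. Hence

$$\mathbb E'(\hat c-\tilde c)^2\le\frac{m^2A}n,\qquad\mathbb E'(\hat c-\tilde c)^4\le\frac{3m^4A^2}{n^2}+\frac{4m^4b^2A}{n^3}\le\frac{7m^4A^2}{n^2}.\tag{9}$$

The two cited inequalities give, conditionally,

$$\mathbb P(\hat c-\tilde c>\Delta)\le3e^{-4L},\qquad\mathbb P(\hat A<\tfrac78A)\le e^{-w/128}.\tag{10}$$

**Proof of (3).** Let $g=\frac32\lambda^2A-2\lambda\tilde c$. The definition of $\lambda$ gives $\lambda^2\hat A\le\lambda(\hat c-\Delta)$, so

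$$g\le\lambda^2\big(\tfrac32A-2\hat A\big)+2\lambda(\hat c-\tilde c-\Delta).$$

If $\hat A\ge\frac78A$, maximizing over $\lambda\ge0$ gives $g\le4(\hat c-\tilde c-\Delta)_+^2/A$. Otherwise $g\le\frac32A+2|\hat c-\tilde c|$. By Cauchy–Schwarz, (9) and (10),

$$n\,\mathbb E'g\le4\sqrt{21}\,m^2e^{-2L}+\tfrac32b^2we^{-w/128}+2mb\sqrt w\,e^{-w/256}.$$

For $w\ge1024$ we have $we^{-3w/512}<2.6$ and $\sqrt w\,e^{-w/512}<4.4$. Also $e^{-w/512}\le e^{-2L}$. Therefore

$$n\,\mathbb E'g\le19(m+b)^2e^{-2L}=19e^{-2}\varepsilon^2\nu^2\le3\varepsilon^2\nu^2.$$

Finally,

$$\tfrac32\lambda^2v-2\lambda c\le g-\tfrac32\lambda^2\alpha+2\lambda bh\le g+b^2h^2/\alpha\le g+\varepsilon nh^2.$$

This last step is the only use of the term $1/\varepsilon$ in $\alpha$, and it does not need that term when $h=0$.

**Proof of (4).** Fix $\theta\in[0,1]$. Since $\lambda$ is a projection, $(\hat c-\Delta-\lambda\hat A)(\theta-\lambda)\le0$. Put $\mathcal E=|\hat c-\tilde c|+\Delta+|\hat v-v|$. Then

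$$\begin{aligned}(\lambda^2A-2\lambda\tilde c)-(\theta^2A-2\theta\tilde c)&=2(\tilde c-\lambda A)(\theta-\lambda)-A(\theta-\lambda)^2\\&\le2\mathcal E|\theta-\lambda|-A(\theta-\lambda)^2\\&\le\min(\mathcal E^2/A,\,2\mathcal E).\end{aligned}$$

Replacing $(A,\tilde c)$ by $(v,c)$ on the left costs at most $\alpha+2bh$. Moreover,

$$\mathbb E'\mathcal E^2\le C\Big(\frac{\chi L}n+\frac{m^2b^2L^2}{n^2}+\frac{b^2v}n\Big),\qquad\chi:=\mathbb E'(\tilde YZ)^2\le\min\big(m^2v,\ b^2\mathbb E'\tilde Y^2\big).$$

Dividing by $A\ge\max(v,b^2L/n)$ gives the first term of the minimum in (4). Taking square roots and using $v\le b^2$ gives the second. $\square$

## B. Proofs for Section 5

For an estimator $\widetilde V$, put $F=N(\widetilde V-\bar Y)$. Safety at an environment is equivalent to

$$\mathbb EF^2\le-2\,\mathbb E[F\cdot N(\bar Y-V)].\tag{11}$$

**Lemma B.1.** *Let $z\ge0$ and $w>0$. If a continuously differentiable $f$ satisfies $f^2\le6f'+z^2$ on $[\theta-w,\theta+w]$, then $|f(\theta)|\le2z+8/w$.*

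*Proof.* If $f(\theta)>2z$, then $f$ increases to the right of $\theta$ and satisfies $f'\ge f^2/8$ there. Thus $0<1/f(\theta+w)\le1/f(\theta)-w/8$. If $f(\theta)<-2z$, apply this argument to $-f(2\theta-\cdot)$. $\square$

### B.1. Proof of Theorem 5.1

Fix trajectories $\tau_1,\dots,\tau_N$ with actions in the support of $\pi_b$ and scores $y_i\in[0,1]$. For $\theta\in\mathbb R$, build an environment that draws a hidden index $i$ with probability proportional to $e^{\theta y_i}$. Whatever actions are taken, it replays the states and the first $T-1$ rewards of $\tau_i$. It then chooses the last reward so that $Y=y_i$. This is possible because $\gamma^{T-1}W_{T-1}>0$.

This environment belongs to $\mathcal M$. Its trajectory law is $P_\theta\propto e^{\theta Y}P_0$, with a finite support that contains every $\tau_i$. Let $f(\theta)=-\mathbb E_\theta F$. Then $f'=-\mathbb E_\theta[F\cdot N(\bar Y-V)]$, so (11) gives

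$$f^2\le\mathbb E_\theta F^2\le2f'\quad\text{on }\mathbb R.$$

Lemma B.1 with $z=0$ and $w\to\infty$ gives $f\equiv0$. Hence $\mathbb E_\theta F^2=0$. The given dataset has positive probability, so $F$ vanishes on it. $\square$

### B.2. Proof of Theorem 5.2

**Upper bound.** Apply Theorem 4.5(c) with the fixed variate $Z$ and with $K=9/2$, $b=3/4$ and $\beta=1/2$. In $M_q'$ we have $\sigma^2\le\frac94p_\beta$. So $\sigma^2e^{-np_\beta}\le1/n$ for every $q$.

**Lower bound.** Let $k=\frac16\log\log N$ and $q=k/N$. Define an MDP $P_\theta$ that differs from $M_q'$ only after entry.

- With probability $\psi=e^\theta/(1+e^\theta)$ there is a *hit*. The state is $x$, and the reward is $1/3$ for $+$ and $1$ for $-$.
- Otherwise the reward is zero, and the state is $x$ with probability $q$ and $o$ with probability $1-q$.

Thus $Y=3/2$ on hits and $Y=0$ otherwise. Let $G$ count the entries and $H$ the hits. The derivative of the log-likelihood in $\theta$ is $H-G\psi$, and

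$$N(\bar Y-V)=\tfrac32(H-G\psi)+\tfrac32\psi(G-N/3),\qquad\operatorname{Var}G=2N/9.$$

With $f(\theta)=-\mathbb E_\theta F$, (11) gives $\mathbb E_\theta F^2\le3f'+\frac12\mathbb E_\theta F^2+N\psi^2$. Therefore

$$f^2\le\mathbb E_\theta F^2\le6f'+2N\psi^2.\tag{12}$$

Put $\theta_0=\log(2q)$ and $w=\frac14\log N$. For $\theta\le\theta_0+1+w$ we have $2N\psi^2\le8e^2k^2N^{-1/2}$. Lemma B.1 then gives $|f|=O(1/\log N)$ on $[\theta_0,\theta_0+1]$. Integrating (12) over this interval yields a point $\theta$ in it with $\mathbb E_\theta F^2=O(1/\log N)$.

At this point $\psi\ge q$. The probability of any trajectory under $M_q'$ is at most

$$\max\{q/\psi,\ 1/(1-\psi)\}\le1+2eq$$

times its probability under $P_\theta$. Consequently,

$$\mathbb E_{M_q'}F^2\le e^{2ek}\,\mathbb E_\theta F^2=O\big((\log N)^{e/3-1}\big)=o(1),$$

uniformly over safe estimators. Meanwhile $N^2\operatorname{Var}(\bar Y)=N\sigma^2\sim3k/8\to\infty$ in $M_q'$. The triangle inequality in $L^2$ gives $N\,\mathrm{MSE}(\widetilde V)=(1+o(1))\sigma^2$. By (7), the excess over $\operatorname{Var}(Y-Z)$ is at least

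$$\big(\tfrac12-o(1)\big)\sigma^2=\big(\tfrac1{32}-o(1)\big)\frac{\log\log N}{N}.\qquad\square$$

### B.3. Proof of Theorem 5.3

**(a)** Use PDIS if $N<5$ or $\delta_N=0$. Otherwise use the unbiased estimator $\bar Y-U$, with the following changes to Algorithm 1. Take $\varepsilon=\min(\delta_N,1/\ell)/22$, let $J$ be the convex hull of the fit scores, and set $\nu=m$. Use the learner of Corollary 4.7 with $b=(N\varepsilon)^{1/5}$.

The squared range of any sample is at most $2\sum_i(Y_i-V)^2$, so $\mathbb E\nu^2\le2n\sigma^2$. The upper part $h_+$ of $h$ satisfies

$$\mathbb Eh_+^2=\mathbb E\Big[\big(Y_{n+1}-\max_{i\le n}Y_i\big)_+\big(Y_{n+2}-\max_{i\le n}Y_i\big)_+\Big].$$

Among the $\binom{n+2}2$ choices of the held-out pair, at most one makes this product nonzero. The product is then at most the squared range. Exchangeability gives $\mathbb Eh_+^2\le4\sigma^2/(n+1)$. The lower part is the same, so $\mathbb Eh^2\le16\sigma^2/n$. Thus $\mathbb E\xi\le22\varepsilon\sigma^2$, and (3) and (5) give the variance bound.

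For the limit, assume $\sigma>0$, since otherwise the variance is zero. Choose $\beta>0$ with $\mathbb P(\nu<\beta)\to0$. Inequality (6) holds without its last term. On $\{\nu\ge\beta\}$ we have $L=O(\log N)$, and $\alpha\to0$ because $N\varepsilon\to\infty$. The other remainders vanish as in Theorem 4.5(b), using $\mathbb Em=O(\sqrt N)$ and $\mathbb Eh=O(N^{-1/2})$.

**(b)** Let $N\ge2$, and let $P_0$ be the trajectory law of $M_q$. Let $P'$ always start in $x$, with rewards chosen so that $Y=0$ after $+$ and $Y=\frac32(N-1)q$ after $-$. Put $P_1=(1-1/N)P_0+P'/N$. Its value $V_1$ lies in $(0,3/4]$, and its score variance satisfies

$$\sigma_1^2\le\tfrac98q(1+Nq)\le\tfrac43(1+Nq)\sigma_0^2.$$

Under $P_1$, the mean of $Y$ at $x$ is the same for both actions. So for small $|\theta|$, the law $(1+\theta(Y-V_1))P_1$ has the correct behavior policy and belongs to $\mathcal M$. Unbiasedness gives $\mathbb E_\theta F=0$ along this family. Differentiating at zero shows that $F$ and $\bar Y$ are uncorrelated under $P_1$. The variance bound therefore forces $\mathbb E_1F^2\le N\delta_N\sigma_1^2$.

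Since $P_1^{\otimes N}\ge(1-1/N)^NP_0^{\otimes N}\ge\frac14P_0^{\otimes N}$, we get

$$\mathbb E_0F^2\le6\delta_N(1+Nq)\,N\sigma_0^2.$$

Take a subsequence with $N\delta_N\le\kappa$, and fix $q\le1/2$ with $6\kappa q\le1/16$. The triangle inequality and (7) give

$$\limsup_N N\operatorname{Var}_0(\widetilde V)\ge\tfrac9{16}\sigma_0^2>\tfrac12\sigma_0^2\ge\sigma_*^2.\qquad\square$$
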